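# Lower and Upper Bounds on the Laplacian Products Needed for Peng-Wei Semi-definite Programming

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Renegar's first-order method returns an exactly feasible solution of the Peng-Wei SDP on $n$ points and $k$ clusters, with error $\epsilon$ relative to a fixed interior point. We ask how many adaptive products with the graph Laplacian any randomized algorithm needs for this guarantee, where $\epsilon\le 1/2$. For $\sqrt n\le k\le n/2$, we prove that $\Omega(n/\log n)$ products are necessary, so reading the whole matrix is optimal up to a logarithm. For $2\le k\le n^{1/4}$, we prove that $\Omega(\min\{n,(n/\epsilon)^{7/9}\}/\log n)$ products are necessary. Both bounds hold for Gaussian-kernel graphs of points in $\mathbb R^{n-1}$. Conversely, if only products are counted, $\tilde O((nk/\epsilon)^{5/6})$ suffice for $2\le k\le n/2$. For fixed $k$ and $\epsilon$, the optimal exponent therefore lies between $7/9$ and $5/6$.

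## 2 Introduction

Eisenach and Liu [3] applied Renegar's method [10] to the Peng-Wei SDP and obtained $\tilde O(n^6/(k^2\epsilon))$ arithmetic operations. Li [8] stated bounds free of $k$: $O(n^4\sqrt{\log n}/\epsilon)$ for the smoothed scheme, and $O(n^3\log n/\epsilon^3)$ for a scheme that replaces eigendecomposition by the power method. How far can such matrix-free methods go?

We count products $v\mapsto Lv$ with the Laplacian and allow arbitrary computation between them. Let $\mathsf M(n,k,\epsilon)$ be the number needed for the accuracy guarantee of [3, 8]. Trivially $\mathsf M\le n$. For $0<\epsilon\le1/2$ and large $n$, we prove the following.

| Range of $k$ | Bound on $\mathsf M(n,k,\epsilon)$ | Result |
|---|---|---|
| $2\le k\le n^{1/4}$ | $\Omega(\min\{n,(n/\epsilon)^{7/9}\}/\log n)$ | Theorem 9 |
| $\log n\le k\le n/2$ | $\Omega(\min\{n,k^2\}/\log n)$ | Theorem 10 |
| $2\le k\le n/2$ | $\tilde O((nk/\epsilon)^{5/6})$ | Theorem 11 |

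Consider methods that access $L$ only through products and pay $n^2$ operations for each. For them, the exponent 3 stated in [8] cannot be lowered uniformly in $k$. Even for two clusters and $\epsilon=1/2$, it cannot go below $25/9$. These are not lower bounds on unrestricted arithmetic.

The closest earlier lower bounds concern spectral problems without entrywise constraints. Braverman et al. [1] introduced the conditioning of a Wishart matrix on adaptive products that we use. Zhang et al. [14] extended it to show that the costs of rank and accuracy multiply in low-rank approximation, and Lemma 8 is in the same spirit. Simchowitz et al. [11] used the analogous conditioning for Wigner matrices. For general SDPs, Carmon et al. [2] use $\tilde O(\epsilon^{-5/2})$ products, but with additive error and approximate feasibility. We know of no earlier lower bound, or sublinear upper bound, for the present problem.

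In [14] the required rank is part of the input. Here the rank has to be forced by the constraint $X\ge0$. We show that for $k=2$ and $\epsilon=1/2$, this constraint can force every acceptable solution to have rank $\Omega(n^{2/3}/\log n)$. Each of these directions is then made to cost about $n^{1/9}$ products.

Section 3 defines the model. Section 4 builds the hard instance for small $k$. Section 5 gives the algorithm, and Section 6 proves the three bounds.

### 2.1 Notation

$J$ is the all-ones matrix, $\Pi_h=I-J/h$ in dimension $h$, and $\Pi=\Pi_n$. The operator, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. We put $\kappa=k-1$ and $\ell=\sqrt{\log n}$. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $n$ is sufficiently large, and $\tilde O$ hides powers of $\log n$. A Gaussian matrix has independent $N(0,1)$ entries.

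## 3 Problem Formulation

Let $L$ be the Laplacian of a graph with nonnegative weights, and let $2\le k\le n/2$. The Peng-Wei SDP is

$$\mathrm{opt}=\min\{\langle L,X\rangle: X\succeq0,\ X\ge0,\ X\mathbb 1=\mathbb 1,\ \operatorname{Tr}X=k\}.$$

We always write $Z=X-J/n$. Then $X$ is feasible exactly when

$$Z\succeq0,\qquad Z\mathbb 1=0,\qquad \operatorname{Tr}Z=\kappa,\qquad Z_{ij}\ge-1/n.\tag{1}$$

The interior point of [3, 8] is $F=J/n+\frac{\kappa}{n-1}\Pi$. Its entries are at least $1/(2n)$. Put $\Delta=\langle L,F\rangle-\mathrm{opt}$. A feasible $X$ is *$\epsilon$-optimal* if

$$\langle L,X\rangle-\mathrm{opt}\le\epsilon\Delta.$$

$\mathsf M(n,k,\epsilon)$ is the least $q$ such that some randomized algorithm, using at most $q$ exact adaptive products, outputs an $\epsilon$-optimal $X$ with probability at least $2/3$ for every $L$.

**Converting a Cost Matrix into a Graph.** The following lemma lets us use arbitrary symmetric costs.

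**Lemma 1.** *For each $n$ and $b>0$ there are $a,\gamma>0$ with the following property. For every symmetric $K$ with $\|K\|\le b$, the matrix $L=a(\Pi K\Pi+\gamma\Pi)$ is the Laplacian with weights $e^{-\|x_i-x_j\|^2/2}$ for some points $x_i\in\mathbb R^{n-1}$. For feasible $X$, we have $\langle L,X\rangle=a\langle K,Z\rangle+a\gamma\kappa$.*

*Proof.* Take $a=n/(e\gamma)$. The weights $-L_{ij}$ equal $e^{-1}(1+O(nb/\gamma))$. As $\gamma\to\infty$, the required squared distances tend uniformly to 2. Every sufficiently small perturbation of the edge lengths of a regular simplex is realizable. The last identity follows from $\Pi X\Pi=Z$. □

This conversion preserves $\epsilon$-optimality, and one product with $K$ simulates one with $L$. For random $K$, we choose $b$ so that $\Pr(\|K\|>b)\le0.01$. After fixing the algorithm's random seed, it suffices to consider deterministic algorithms that succeed with probability at least $0.65$ over $K$.

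**Random Matrix Facts.** We use four standard results.

- **(F1)** If $G$ is an $a\times(a+b)$ Gaussian matrix with $a\ge2$ and $b\ge4$, then $\mathbb E(GG^T)^{-1}=I/(b-1)$ and $\mathbb E\|G^\dagger\|^2\le C(a+b)/b^2$. For fixed $A$ and Gaussian $G$ with $r$ columns, $\mathbb E\|AG\|\le\sqrt r\|A\|+\|A\|_F$ [5, §10.1].
- **(F2)** If $\Omega$ is Gaussian with $2j\ge4$ columns and $P$ projects onto the range of $A\Omega$, then $\mathbb E\|(I-P)A\|\le C\|A\|_*/j$. This follows from [5, Theorem 10.6] and $\sigma_i(A)\le\|A\|_*/i$.
- **(F3)** A function of a Haar element of $SO(m)$ that is $b$-Lipschitz in Frobenius norm is within $Cb\ell/\sqrt m$ of its mean with probability at least $1-n^{-3}$ [12, §5.2].
- **(F4)** For even $h$, with probability $1-o(1)$, all vectors in a uniformly random $h/2$-dimensional subspace of $\mathbb R^h$ satisfy $\|x\|_1\ge c\sqrt h\|x\|_2$. This is Kashin's theorem; see [9].

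## 4 SDP Construction

In this section $2\le k\le n^{1/4}$ and $\epsilon\le1/2$. Choose a small absolute constant $\alpha_0$, and then a much smaller one $\alpha$. Set

$$N=\min\{n/\epsilon,n^{9/7}\},\qquad r=\lfloor\alpha N^{2/3}\rfloor,\qquad m=\lfloor\alpha N^{7/9}\rfloor,$$

$$h=2r+2,\qquad \tau=\alpha_0k,\qquad w=\alpha_0\sqrt r/\ell.$$

Since $n\le N\le n^{9/7}$ and $5/18>1/4$, we have

$$m\le\alpha n,\qquad r\log n=o(m),\qquad k\ell\sqrt m=o(r).\tag{2}$$

**A Spread Subspace.** The step from vectors to matrices in the next proof is the tensoring argument of [7].

**Lemma 2.** *There is $U\in\mathbb R^{h\times r}$ with $U^TU=I$ and $U^T\mathbb 1=0$ such that all entries of $UU^T$ are at least $-C\ell/\sqrt h$, and $\|U\Theta U^T\|_1\ge ch\|\Theta\|_F$ for every $\Theta$.*

*Proof.* Intersect the subspace in (F4) with $\mathbb 1^\perp$. This gives a uniformly random $r$-dimensional subspace of $\mathbb 1^\perp$. Let $U$ be an orthonormal basis of it. Each entry of $UU^T$ has mean at least $-1/h$ and is a 2-Lipschitz function of a rotation of $\mathbb 1^\perp$. So (F3) gives the entry bound.

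The rows and columns of $Y=U\Theta U^T$ lie in the subspace. For a Gaussian vector $g$,

$$\|Y\|_1\ge c\sqrt h\sum_i\|Y_{i,\cdot}\|_2\ge c\sqrt h\,\mathbb E\|Yg\|_1\ge ch\,\mathbb E\|Yg\|_2\ge ch\|Y\|_F.\qquad\square$$

**The Cost Matrix.** Split $x\in\mathbb R^n$ as $(u_1,u_2,y,z)$, with block sizes $h,h,m+1$ and $n_0\ge n/2$. Write $u=(u_1,u_2)$, and let $H$ be its index set. We call the first three blocks *active*.

Let the columns of $O\in\mathbb R^{(m+1)\times m}$ be an orthonormal basis of $\mathbb 1^\perp$. Define

$$E=\frac1{\sqrt2}\begin{pmatrix}U\\U\end{pmatrix},\qquad \Pi'=\Pi_h\oplus\Pi_h,\qquad \Lambda x=\begin{pmatrix}E^Tu\\ \sqrt{m/r}\,O^Ty\end{pmatrix}.$$

Put $d=m+r$ and $p=m+4r$. Let $G$ be a $p\times d$ Gaussian matrix and $W=G^TG$. The symmetric cost matrix $K$ is defined by

$$x^TKx=w\Big(u^T(\Pi'-EE^T)u+\frac{(\mathbb 1^Tu_1)(\mathbb 1^Tu_2)}h\Big)+\frac{\|G\Lambda x\|^2}{16r}-\|E^Tu\|^2.$$

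Only $W$ is unknown to the algorithm, and one product with $W$ simulates one with $K$.

For feasible $X$, let $X_{12}$ be its $(u_1,u_2)$ block, and put

$$\Theta=E^TZ_{HH}E,\qquad \xi=\langle\Pi'-EE^T,Z_{HH}\rangle,\qquad \zeta=\mathbb 1^TX_{12}\mathbb 1/h.$$

Then $\Theta\succeq0$ and $\xi,\zeta\ge0$. Up to an additive constant, the objective is

$$f(X):=\langle K,Z\rangle+\frac{wh}n=w(\xi+\zeta)+\frac{\langle W,\Lambda Z\Lambda^T\rangle}{16r}-\operatorname{Tr}\Theta.\tag{3}$$

**Nonnegativity Forces High Rank.** Because $X\ge0$, the linear quantity $h\zeta$ is an $\ell_1$ norm.

**Lemma 3.** *Every feasible $X$ satisfies $\|\Theta\|_F\le C(\xi+\zeta)$.*

*Proof.* Factor $\Pi'Z_{HH}\Pi'=VV^T$, and write $V=EA+D$ with $E^TD=0$. Then $AA^T=\Theta$ and $\|D\|_F^2=\xi$. Hence

$$\|VV^T-E\Theta E^T\|_F\le2\sqrt{\|\Theta\|_F\,\xi}+\xi.$$

The off-diagonal block of $VV^T$ is $\Pi_hX_{12}\Pi_h$. Its $\ell_1$ norm is at most $4\|X_{12}\|_1=4h\zeta$. The off-diagonal block of $E\Theta E^T$ is $U\Theta U^T/2$. Since $\|\cdot\|_1\le h\|\cdot\|_F$ on $h\times h$ matrices, Lemma 2 gives

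$$c\|\Theta\|_F\le4\zeta+2\sqrt{\|\Theta\|_F\,\xi}+\xi.$$

The claim follows from the arithmetic-geometric mean inequality. □

**Existence of Good Solutions.**

**Lemma 4.** *With probability at least $0.95$, every $\epsilon$-optimal $X$ has $f(X)<0$.*

*Proof.* Write $G=(G_1\ G_2)$, where $G_1$ has $r$ columns. Define

$$B=-\sqrt{r/m}\,G_2^\dagger G_1,\qquad M=G_1^T(I-G_2G_2^\dagger)G_1,\qquad \Phi=\begin{pmatrix}E\\OB\end{pmatrix}.$$

The matrix $M$ is $r\times r$ Wishart with $4r$ degrees of freedom. With probability $1-o(1)$, we have $\operatorname{Tr}M\le5r^2$ and $\operatorname{Tr}W\le Cm^2$. By (F1), $\mathbb E\|B\|\le C$. So $\|B\|\le C_1$ with probability at least $0.99$.

The law of $B$ is invariant under left rotations, so we condition on $B$ up to such a rotation. The entries of $OBE^T$ and $OBB^TO^T$ are then $C$-Lipschitz in the rotation, with means at least $-C/m$. By (F3) and Lemma 2, with probability $1-o(1)$ the entries of $\Phi\Phi^T$ are at least $-C_2\ell/\sqrt h$ on $H\times H$, and at least $-C_2\ell/\sqrt m$ elsewhere. Assume all these events.

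On the active coordinates, let $s=(\mathbb 1_h,-\mathbb 1_h,0)$, and let $J_H$ be the all-ones matrix supported on $H\times H$. Put

$$Y=\frac\tau r\Big(\Phi\Phi^T+\frac{C_2\ell}{\sqrt m}J+\frac{C_2\ell}{\sqrt h}J_H\Big)+\frac{ss^T}n.$$

Then $Y\succeq0$ and $Y_{ij}\ge-1/n$. Since $\Phi^T\mathbb 1=0$ and $s^T\mathbb 1=0$, the entries of $b=Y\mathbb 1$ lie between $0$ and $C\tau\ell\sqrt m/r$, which is $o(1)$ by (2). Similarly, $\operatorname{Tr}Y\le(1+C_1^2)\tau+o(1)$.

For small $\alpha_0$, the number $t=\kappa-\operatorname{Tr}Y-\mathbb 1^Tb/n_0$ therefore lies in $[0,\kappa]$. Define

$$Z=\begin{pmatrix}Y&-b\mathbb 1^T/n_0\\-\mathbb 1b^T/n_0&(\mathbb 1^Tb)J/n_0^2\end{pmatrix}+\begin{pmatrix}0&0\\0&t\,\Pi_{n_0}/(n_0-1)\end{pmatrix}.$$

The first matrix has the form $AYA^T$, so $Z\succeq0$. The remaining conditions in (1) follow from the bounds on $Y$, $b$ and $t$.

For this solution, $\xi=0$ and $\Theta=(\tau/r)I$. On the $(u_1,u_2)$ block, $ss^T/n$ cancels $J/n$. Thus $\zeta\le C\tau\ell/\sqrt r$, and $w\zeta\le\tau/8$ for small $\alpha_0$. Also,

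$$\langle W,\Lambda Z\Lambda^T\rangle=(\tau/r)\operatorname{Tr}M\le5\tau r.$$

By (3), $\min f\le\tau/8+5\tau/16-\tau\le-\tau/2$.

Finally, $K\preceq wI_H+\Lambda^TW\Lambda/(16r)$, where $I_H$ projects onto the coordinates in $H$. Hence

$$f(F)\le\frac{Ck}n\Big(wh+\frac{m^3}{r^2}\Big)\le\frac{C\alpha kN}n\le\frac{\tau}{8\epsilon}$$

for small $\alpha$. Every $\epsilon$-optimal $X$ satisfies $f(X)\le(1-\epsilon)\min f+\epsilon f(F)\le-\tau/8$. □

By (3) and Lemma 3, $f(X)<0$ implies

$$\operatorname{Tr}\Theta>0,\qquad \|\Theta\|_F\le\frac{C\ell}{\sqrt r}\operatorname{Tr}\Theta,\qquad \langle W,\Lambda Z\Lambda^T\rangle\le16r\operatorname{Tr}\Theta.\tag{4}$$

In particular, on the event of Lemma 4, every $\epsilon$-optimal solution has rank $\Omega(N^{2/3}/\log n)$.

## 5 Algorithm

In this section $2\le k\le n/2$ and $\Delta>0$, and the symbols of Section 4 are released. All operators and Gaussian vectors live in $\mathbb 1^\perp$. Set

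$$\nu=40n\kappa/\epsilon,\qquad R=\nu^{2/3},\qquad\beta=\nu^{1/6}.$$

We assume $\nu^{5/6}\le n$, since otherwise we read $L$ in full. For a subspace $Q$ on which $L$ is known, $P_\perp$ denotes the projector onto $Q^\perp$.

### 5.1 Reducing the Unknown Part of the Laplacian

**Lemma 5.** *There is $\lambda$ with $\|L-\lambda I\|_*\le2n\Delta$. Using $O(\nu/\beta)$ products, we can find a subspace $Q_0$ on which $L$ is known, and a number $\hat\lambda$, such that with probability at least $0.95$,*

$$\|P_\perp(L-\hat\lambda I)P_\perp\|\le\frac{\beta\epsilon\Delta}{20\kappa}\quad\text{for every }Q\supseteq Q_0.\tag{5}$$

*Proof.* Since $F$ is strictly feasible, strong duality for (1) gives $L=\lambda I+S+\Pi D\Pi$. Here $S\succeq0$, the matrix $D$ is entrywise nonnegative, and

$$\langle L,X\rangle-\mathrm{opt}=\langle S,Z\rangle+\langle D,X\rangle$$

for all feasible $X$. Taking $X=F$ gives $\Delta\ge(\operatorname{Tr}S+\|D\|_1)/(2n)$. This proves the first claim, because $\|D\|_*\le\|D\|_1$.

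Take a Gaussian $\Omega$ with $2j$ columns, where $j=\lceil C\nu/\beta\rceil$. If $2j\ge n-1$, read $L$ instead. Let $Q_0$ be spanned by the columns of $\Omega$ and $L\Omega$, and query a basis of it. This space contains the range of $(L-\lambda I)\Omega$. By (F2) and Markov's inequality, $\|P_\perp(L-\lambda I)P_\perp\|\le Cn\Delta/j$ with probability at least $0.95$. Any Rayleigh quotient of $L$ on $Q_0^\perp$ is within the same distance of $\lambda$, and serves as $\hat\lambda$. □

### 5.2 Sampling Negative Directions

**Lemma 6.** *Let $M=\bar M-\Gamma$, where $\bar M\succeq0$ is known and $0\preceq\Gamma\preceq3\beta I$. For $1\le\sigma\le3\beta$, there is a function $\varphi_\sigma:[-3\beta,\infty)\to[0,1]$ such that:*

- *$\varphi_\sigma\ge1/2$ on $[-3\beta,-\sigma]$, and $\varphi_\sigma=0$ on $[-\sigma/2,\infty)$;*
- *$\tilde O(\beta/\sigma)$ products with $\Gamma$ suffice to apply a matrix within $n^{-10}$ of $\varphi_\sigma(M)$ in operator norm.*

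*Proof.* The matrix $Y=\beta(M+4\beta I)^{-1}$ has spectrum in $(0,1]$. Its Neumann series around $\bar M+4\beta I$ has ratio at most $3/4$. So $O(\log n)$ products apply a symmetric matrix $0\preceq\tilde Y\preceq Y$ that approximates $Y$ to any fixed inverse-polynomial accuracy.

The images of $-\sigma$ and $-\sigma/2$ under $\lambda\mapsto\beta/(\lambda+4\beta)$ are at least $\sigma/(32\beta)$ apart. A step function with gap $\gamma$ has polynomial approximations of error $\delta$ and degree $O(\gamma^{-1}\log(1/\delta))$ [4]. Hence there is a polynomial $P:[0,1]\to[0,1]$ of degree $O((\beta/\sigma)\log n)$ that is at least $1/2$ above this gap and at most $n^{-11}$ below it.

Define $\varphi_\sigma(\lambda)=P(\beta/(\lambda+4\beta))$ for $\lambda<-\sigma/2$, and zero otherwise. We apply $P(\tilde Y)$. Markov's polynomial inequality gives $\|P(\tilde Y)-P(Y)\|_F\le2(\deg P)^2\|\tilde Y-Y\|_F$, which proves the error bound. □

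### 5.3 Testing an Objective Level

Write $\rho=Z/\kappa$, and let $\rho_F$ and $\rho^*$ correspond to $F$ and an optimal solution. For $i<j$, define the symmetric operator $B_{ij}$ by

$$x^TB_{ij}x=x_ix_j+\frac{\|x\|^2}{n\kappa}.$$

Add one more index with $B_0=0$. A positive semidefinite $\rho$ of trace one is feasible exactly when $\langle B_e,\rho\rangle\ge0$ for all indices $e$.

The test takes a level $\theta$ and a scale $\eta$. For a probability vector $\pi$ on the indices, put

$$A=\frac{L-\theta I}\eta,\qquad S(\pi)=A-\nu\sum_e\pi_eB_e,\qquad \Gamma_Q=P_\perp\Big(2\beta I-\frac{L-\hat\lambda I}\eta\Big)P_\perp.$$

The operator $S(\pi)+\Gamma_Q$ is known explicitly, because the unknown block of $L$ cancels. One product with $L$ gives one with $\Gamma_Q$.

The algorithm combines a growing subspace, as in spectral bundle methods [6], with the maximum-entropy rule of totally corrective boosting [13].

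**Algorithm 1: Level Test**

1. Inputs: $\theta$, $\eta$, and the pair $Q_0,\hat\lambda$ from Lemma 5.
2. Iteration: **for** $t=0,1,2,\dots$
   - (a) Let $\mathcal D_t=\{\pi:S(\pi)+\Gamma_{Q_s}\succeq0\text{ for all }s\le t\}$. If it is empty, go to step 3.
   - (b) Let $\pi_t$ maximize entropy on $\mathcal D_t$, and put $S=S(\pi_t)$. Let $T$ be the Schur complement of $S+I$ onto $Q_t^\perp$.
   - (c) Use Lemma 6 to approximate one vector $\varphi_1(S)g$. For each $\sigma=1,2,4,\dots$ with $\sigma\le3\beta$, also approximate $\sigma$ vectors $\varphi_\sigma(T)g$. Use a fresh Gaussian $g$ each time.
   - (d) Query all these vectors, and add them to $Q_t$ to form $Q_{t+1}$.
3. Find $\rho_0,\dots,\rho_t\succeq0$ of total trace one with $\sum_s\langle S(\pi)+\Gamma_{Q_s},\rho_s\rangle<0$ for every $\pi$. Put $\rho=\sum_s\rho_s$ and $v=\max_e(-\langle B_e,\rho\rangle)\ge0$.
4. Output $X=J/n+\kappa\rho'$, where $\rho'=(\rho+2n\kappa v\rho_F)/(1+2n\kappa v)$.

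**Lemma 7.** *Assume (5), $\|A\|\le n^3$, and*

$$\frac{\epsilon\Delta}{20\kappa}\le\eta\le\frac{\epsilon\Delta}{10\kappa}.\tag{6}$$

*Then each iteration uses $\tilde O(\beta)$ products, and any output is feasible with $\langle L,X\rangle<\kappa\theta$. If $\theta\ge\mathrm{opt}/\kappa+3\eta$, the expected number of iterations is $O(R\log^3n)$.*

*Proof.* By (5) and (6), $0\preceq\Gamma_Q\preceq3\beta P_\perp$. In step 2, $S$ is positive semidefinite on $Q_t$, so $T$ is well defined. It equals the known, positive semidefinite Schur complement of $S+\Gamma_{Q_t}+I$, minus $\Gamma_{Q_t}$. Thus Lemma 6 applies to both $S$ and $T$, and each scale $\sigma$ costs $\tilde O(\beta)$ products.

*Output.* Step 3 is possible by the minimax theorem. Since $\Gamma_{Q_s}\succeq0$, it gives $\langle A,\rho\rangle+\nu v<0$. The output is feasible because $\langle B_{ij},\rho_F\rangle\ge1/(2n\kappa)$.

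Let $\theta'=\max\{\theta,\mathrm{opt}/\kappa\}$ and $A'=(L-\theta'I)/\eta$. Then $\langle A',\rho\rangle<-\nu v$, and

$$2n\kappa\langle A',\rho_F\rangle\le2n\Delta/\eta\le\nu.$$

Hence $\langle A',\rho'\rangle<0$, that is, $\langle L,X\rangle<\kappa\theta'$. Feasibility of $X$ forces $\theta'=\theta$.

*Progress.* Now suppose $\theta\ge\mathrm{opt}/\kappa+3\eta$. Then $\langle S(\pi),\rho^*\rangle\le-3$ for every $\pi$. Consider the potential

$$\Psi_t=\operatorname{entropy}(\pi_t)+\langle P_\perp,\rho^*\rangle,$$

where $P_\perp$ refers to $Q_t$. Set $\Psi_t=-1$ if $\mathcal D_t$ is empty. Both summands are nonincreasing, and $\Psi_0=O(\log n)$. It suffices to show that each iteration decreases $\Psi_t$ by $c/(R\log^2n)$ in conditional expectation.

*Case 1: $T$ has at most $R$ negative eigenvalues.* Extend $T$ by zero on $Q_t$. Then $T\preceq S+I$, so $\langle T,\rho^*\rangle\le-2$. Let $\mu_\sigma$ be the mass of $\rho^*$ on the eigenspaces of $T$ with eigenvalue at most $-\sigma$. For $\lambda\ge-3\beta$,

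$$-\lambda\le1+\sum_\sigma\sigma\,1_{\{\lambda\le-\sigma\}}.$$

Therefore $\sum_\sigma\sigma\mu_\sigma\ge1$, and some scale has $\sigma\mu_\sigma\ge c/\log n$.

Let $Y$ have as columns the $\sigma$ vectors computed at this scale. They lie in $Q_t^\perp$, and

$$\mathbb E\langle YY^T,\rho^*\rangle\ge\sigma\mu_\sigma/4-O(n^{-9}).$$

Since $\varphi_\sigma(T)$ is a contraction of rank at most $R$ and $\sigma\le3R$, we have $\|Y\|^2\le CR$ except with probability $e^{-cR}$. By Cauchy-Schwarz, the exceptional event contributes negligibly to the expectation above. The projector onto the range of $Y$ dominates $YY^T/\|Y\|^2$. Thus $\langle P_\perp,\rho^*\rangle$ decreases by at least $c/(R\log n)$ in expectation.

*Case 2: $T$ has more than $R$ negative eigenvalues.* By additivity of inertia, $S$ has more than $R$ eigenvalues below $-1$. The vector $\varphi_1(S)g$ lies in the eigenspaces below $-1/2$, and its coordinates are Gaussian with variance at most one. Also $\|S\|\le2n^3$. So with probability at least $1/2$, the computed vector $x$ satisfies

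$$\|x\|^2\ge R/10,\qquad \|x\|_\infty^2\le C\log n,\qquad x^TSx\le-\|x\|^2/3.$$

As $R\le n$, this gives $|x^TB_ex|\le C\|x\|^2\log n/R$ for every $e$.

Every $\pi\in\mathcal D_{t+1}$ satisfies $x^TS(\pi)x\ge0$, because $x\in Q_{t+1}$. Consequently $\|\pi-\pi_t\|_1\ge cR/(\nu\log n)$. Entropy is 1-strongly concave in $\ell_1$, and $\pi_t$ maximizes it over the convex set $\mathcal D_t\supseteq\mathcal D_{t+1}$. Hence the potential decreases by at least

$$\frac{cR^2}{\nu^2\log^2n}=\frac c{R\log^2n}.\qquad\square$$

## 6 Computational Complexity

### 6.1 Lower Bound for Few Clusters

We return to the notation of Section 4. The next lemma limits the number of directions of $\Theta$ that an algorithm can make cheap.

**Lemma 8.** *Suppose a deterministic algorithm makes $q\le m/2$ products with $W$. There is an $r\times r$ matrix $\bar M\succ0$, determined by the transcript, with*

$$\mathbb E\operatorname{Tr}\bar M^{-1}\le C(q+r)/m.$$

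*Moreover, let $Y\succeq0$ be any $d\times d$ matrix determined by the transcript, with leading $r\times r$ block $\Theta$. Then $\langle W,Y\rangle\ge\frac12\langle\bar M,\Theta\rangle$ with probability at least $1-16/m$.*

*Proof.* We may assume that the queries are orthonormal. Let $V_t$ hold the first $t$ queries, and let $V_t'$ complete them to an orthonormal basis. Let $W_t$ be the Schur complement of $W$ onto the range of $V_t'$.

Given the first $t$ replies, $W_t$ is Wishart of dimension $d-t$ with $p-t$ degrees of freedom. This is the conditioning argument of [1]. For one step, it is the classical independence of the first column of a Wishart matrix and its Schur complement. For the induction, the next reply is equivalent to one product with $W_t$, whose law is rotation invariant.

Define the following matrices, both determined by the first $t$ replies:

$$D_t=V_t(V_t^TWV_t)^{-1}V_t^T,\qquad T_t=(I-D_tW)V_t'.$$

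If the next query is $V_t'v$, block inversion gives

$$W^{-1}=D_t+T_tW_t^{-1}T_t^T,\qquad D_{t+1}=D_t+\frac{T_tvv^TT_t^T}{v^TW_tv}.\tag{7}$$

Let $P=(I_r\ 0)$. Then $PW^{-1}P^T=M^{-1}$, with $M$ as in Lemma 4. By (F1), the conditional mean of $W_t^{-1}$ is $I/(3r-1)$. The first identity in (7) gives

$$PT_tT_t^TP^T\preceq3r\,\mathbb E[M^{-1}\mid\text{first }t\text{ replies}].$$

Hence $\mathbb E\|PT_t\|^2\le3r\,\mathbb E\|M^{-1}\|\le C$, again by (F1). Conditionally, $v^TW_tv$ is $\chi^2_{p-t}$, and its reciprocal has mean $1/(p-t-2)\le2/m$. Summing the second identity in (7) gives

$$\mathbb E\operatorname{Tr}(PD_qP^T)\le Cq/m.$$

Write $W=W^\circ+V_q'W_qV_q'^T$, where $W^\circ\succeq0$ is determined by the transcript. Put

$$\bar W=W^\circ+(p-q)V_q'V_q'^T,\qquad \bar M=(P\bar W^{-1}P^T)^{-1}.$$

Then $\bar W^{-1}=D_q+T_qT_q^T/(p-q)$. Since $\|PT_q\|_F^2\le r\|PT_q\|^2$, the trace bound follows.

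For $Y'=V_q'^TYV_q'$, the variable $\langle W_q,Y'\rangle$ has conditional mean $(p-q)\operatorname{Tr}Y'$ and variance $2(p-q)\|Y'\|_F^2$. By Chebyshev's inequality, it is at least half its mean except with probability $8/(p-q)\le16/m$. In that case $\langle W,Y\rangle\ge\frac12\langle\bar W,Y\rangle$. Finally, $\bar W\succeq P^T\bar MP$, because $\bar M$ is a Schur complement of $\bar W$. □

**Theorem 9.** *For $2\le k\le n^{1/4}$ and $0<\epsilon\le1/2$,*

$$\mathsf M(n,k,\epsilon)\ge\frac{c\,\min\{n,(n/\epsilon)^{7/9}\}}{\log n}.$$

*Proof.* Suppose an algorithm succeeds on the instance of Section 4 with probability $0.65$, using $q$ products. We may assume $q\le m/2$. Apply Lemma 8 to $Y=\Lambda Z\Lambda^T$, where $Z$ comes from the output; take $Y=0$ if the output is infeasible. By Lemma 4 and Markov's inequality, there is an outcome on which (4) holds together with

$$\langle\bar M,\Theta\rangle\le32r\operatorname{Tr}\Theta,\qquad \operatorname{Tr}\bar M^{-1}\le C(q+r)/m.$$

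Let $P'$ project onto the eigenspaces of $\bar M$ with eigenvalue at most $64r$. The first inequality gives $\langle P',\Theta\rangle\ge\frac12\operatorname{Tr}\Theta$. The second gives $\operatorname{rank}P'\le Cr(q+r)/m$. By (4),

$$\tfrac12\operatorname{Tr}\Theta\le\sqrt{\operatorname{rank}P'}\,\|\Theta\|_F\le C\ell\sqrt{\frac{q+r}m}\operatorname{Tr}\Theta.$$

Thus $q+r\ge cm/\log n$. By (2), $q\ge cm/\log n$. □

### 6.2 Lower Bound for Many Clusters

For large $k$, independent random costs are already hard. Here the row sums of $X$ limit what an algorithm can gain.

**Theorem 10.** *For $\log n\le k\le n/2$ and $0<\epsilon\le1/2$,*

$$\mathsf M(n,k,\epsilon)\ge\frac{c\,\min\{n,k^2\}}{\log n}.$$

*Proof.* Let $K=(G+G^T)/\sqrt2$, with $G$ an $n\times n$ Gaussian matrix. For this cost, $\Delta=\max_X\langle K,F-X\rangle$.

*The optimum.* Let $\Sigma$ have off-diagonal entries $\operatorname{sign}K_{ij}$ and zero diagonal. With probability $1-o(1)$, we have $\|K\|,\|\Sigma\|\le3\sqrt n$ and $\langle K,\Sigma\rangle\ge0.7n^2$. Put

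$$\Sigma'=\Pi\Sigma\Pi-\frac{\operatorname{Tr}(\Pi\Sigma\Pi)}{n-1}\Pi.$$

Here $|\operatorname{Tr}(\Pi\Sigma\Pi)|\le3\sqrt n$, and $\Sigma-\Pi\Sigma\Pi$ has rank at most two. Consequently $|\Sigma'_{ij}|\le5$, $\|\Sigma'\|\le4\sqrt n$, and $\langle K,\Sigma'\rangle\ge0.7n^2-O(n)$.

The matrix $\Sigma'$ has zero trace and zero row sums. So $F-\gamma\Sigma'$ is feasible for $\gamma=\min\{1/(10n),\kappa/(4n^{3/2})\}$, and

$$\Delta\ge c\sqrt n\min\{k,\sqrt n\}.\tag{8}$$

*The algorithm.* Let $v_1,\dots,v_q$ be its orthonormal queries, where we may take $q\ge1$. Let $P_t$ project onto the complement of the first $t$ queries, and put $\bar K_t=K-P_tKP_t$. This matrix is determined by the transcript. By rotation invariance and induction, $P_tKP_t$ is conditionally a fresh Gaussian symmetric matrix on the range of $P_t$. Therefore

$$\bar K_t-\bar K_{t-1}=v_tg_t^T+g_tv_t^T,\qquad g_t=P_tKv_t+\tfrac12(v_t^TKv_t)v_t,$$

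where $g_t$ is conditionally centered Gaussian with covariance at most $I$. The $(i,j)$ entry of this increment has conditional variance at most $2(v_{t,i}^2+v_{t,j}^2)$.

Let $a_i=\sum_tv_{t,i}^2$, so that $\sum_ia_i=q$. For fixed $\lambda>0$, the variables $\exp(\pm\lambda(\bar K_q)_{ij}-\lambda^2(a_i+a_j))$ have mean at most one. With probability at least $1-2/n$, all entries therefore satisfy

$$|(\bar K_q)_{ij}|\le\lambda(a_i+a_j)+3\log n/\lambda.$$

Take $\lambda=\sqrt{n\log n/q}$. Every feasible $X$ is doubly stochastic, so

$$|\langle\bar K_q,X\rangle|\le2\lambda q+3n\log n/\lambda=5\sqrt{nq\log n}.$$

For a feasible output $X$, the remainder $\langle K-\bar K_q,F-X\rangle$ is conditionally centered, with variance at most $2\|F-X\|_F^2\le8n$. It exceeds $10\sqrt n$ with probability at most $0.08$. Success with probability $0.65$ thus requires, on an outcome where (8) holds,

$$\Delta/2\le10\sqrt{nq\log n}+10\sqrt n.$$

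Since $k\ge\log n$, the last term is negligible, and the theorem follows. □

### 6.3 Upper Bound

**Theorem 11.** *For $2\le k\le n/2$ and $0<\epsilon\le1/2$, we have $\mathsf M(n,k,\epsilon)=\tilde O((nk/\epsilon)^{5/6})$.*

*Proof.* We use the notation of Section 5. Run Lemma 5 once and assume (5). It remains to search for $\eta$ and $\theta$.

Let $\omega$ be the difference between the extreme eigenvalues of $L$ on $\mathbb 1^\perp$. Clearly $\Delta\le\kappa\omega$, and Lemma 5 gives $\omega\le4n\Delta$. For a random unit vector $g\in\mathbb 1^\perp$, compute $\mu=g^TLg$ and $s=\|Lg-\mu g\|$. If $s=0$, then almost surely $\Delta=0$, and we output $F$.

Otherwise, with probability $1-o(1)$, $g$ has squared overlap at least $4/n^2$ with each of two fixed extreme eigenvectors. Then $\omega/n\le s\le\omega$, so

$$\Delta\in[s/(4n),\,n^2s],\qquad |\mathrm{opt}/\kappa-\mu|\le ns.$$

Thus one of $O(\log n)$ dyadic values of $\eta$ satisfies (6).

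For each such value, run Algorithm 1 at $\theta=\mu+ns+3\eta$. Then bisect the interval $[\mu-ns,\mu+ns+3\eta]$ down to width $\eta$, lowering the upper end whenever the test returns a solution. Each test consists of $O(\log n)$ independent runs, stopped after $CR\log^3n$ iterations.

For the correct $\eta$, we have $\omega/\eta\le2\nu$, so $\|A\|\le n^3$ throughout. By Lemma 7, with probability $1-o(1)$ every test with $\theta\ge\mathrm{opt}/\kappa+3\eta$ returns a solution. Some returned solution then has value at most

$$\mathrm{opt}+4\kappa\eta\le\mathrm{opt}+0.4\epsilon\Delta.$$

Step 4 makes every output feasible, whatever the value of $\eta$. To choose among the $\tilde O(1)$ outputs, let $D=P_\perp(L-\hat\lambda I)P_\perp$ for the subspace $Q_0$. The matrix $L-D$ is known. For $z\sim N(0,Z)$, the variable $z^TDz$ costs one product and has mean $\langle D,Z\rangle$. By (5), its variance is at most $2\|D\|^2\kappa^2\le(\beta\epsilon\Delta)^2$. Hence $\tilde O(\beta^2)$ products estimate all objective values within $\epsilon\Delta/10$, with probability at least $0.95$. The output with the smallest estimate is $\epsilon$-optimal.

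The total number of products is $\tilde O(\nu/\beta+R\beta+\beta^2)=\tilde O(\nu^{5/6})$. □

## 7 Conclusion

For $\epsilon\le1/2$, the Peng-Wei SDP needs $n$ Laplacian products, up to one logarithm, in two regimes: $\sqrt n\le k\le n/2$, and $2\le k\le n^{1/4}$ with $\epsilon\le n^{-2/7}$. For fixed $k$ and $\epsilon$ the number is sublinear, but at least $\Omega(n^{7/9}/\log n)$.

We have not determined the exponent for fixed $k$, which lies between $7/9$ and $5/6$. The upper bound counts products only: Algorithm 1 solves explicit convex programs between queries, and we claim no running time for it. The hard data sets are high-dimensional, so the complexity for points in fixed dimension is not addressed here.
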